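\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Diff}{\mathrm{Diff}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}

\title{On the Local Minima of Pushforward Losses\\ for Finite Measure-Valued Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Botvinick-Greenhouse and Yang showed that a diffeomorphism $f$ is determined by the pushforwards of finitely many generic densities $\rho_j$. They compute it by minimizing, over maps $g$, a sum of maximum mean discrepancies between $g_\#\rho_j$ and $f_\#\rho_j$. We ask whether $f$ is the only \emph{local} minimizer of the sum of squared discrepancies, and we find that the answer singles out one kernel. For the Coulomb kernel, on any closed manifold of dimension $d\ge2$ and for any number of densities, every local minimizer among diffeomorphisms is global. Moreover, the negative curvature of the loss at $g$ bounds the error of $g$, with constants independent of $f$ and $g$. In contrast, for the energy, Gaussian and Mat\'ern kernels, and for every other negative Sobolev norm, we construct densities on tori and spheres that determine $f$ but admit a strict local minimizer which is wrong at every point. For the energy and Gaussian kernels this occurs on an open set of data. On the torus, we prove that Coulomb kernels are the only translation-invariant kernels, smooth off the diagonal, without such minimizers. Explicit examples show that the positive result fails in dimension one, and for mixtures of two diffeomorphisms.
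\end{abstract}

\section{Introduction}\label{sec:intro}

Many inference problems ask for a single map that carries several observed distributions to several others. Population snapshots in biology are linked by a common evolution law \cite{schiebinger,nguyen}, and in domain translation several pairs of distributions are matched at once in order to exclude incorrect translations \cite{shrestha}. The map is usually computed by local descent on a sum of discrepancies. It therefore matters not only whether the data determine the map, but also whether the loss has incorrect local minima.

Botvinick-Greenhouse and Yang \cite{BGY} addressed the first issue. Let $M$ and $N$ be compact $d$-dimensional Riemannian manifolds. For $m>2d+1$, they found an open and dense set $\boldsymbol D$ of tuples of densities $\rho=(\rho_1,\dots,\rho_m)$ whose pushforwards determine any diffeomorphism $f:M\to N$. Consequently, $\mathfrak D(f,g)=\sum_j\mathcal D(f_\#\rho_j,g_\#\rho_j)$ is a metric on diffeomorphisms whenever $\mathcal D$ is a metric on measures. Their experiments use this construction as a training loss, with $\mathcal D$ given by the maximum mean discrepancy (MMD) of the energy kernel.

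This paper addresses the second issue. Let $\|\cdot\|_k$ be the MMD norm of a kernel $k$ \cite{gretton}. Squaring each term, as is customary for MMD losses \cite{feydy}, we consider
\begin{equation}\label{eq:loss}
\J(g)=\frac12\sum_{j=1}^m\|g_\#\rho_j-\nu_j\|_k^2,\qquad \nu_j=f_\#\rho_j,\qquad g\in\Diff^1(M,N).
\end{equation}
A local minimizer with positive loss is called \emph{spurious}.

For one density there is no difficulty. A diffeomorphism can move a smooth positive density in any direction, so every critical point is a global minimizer, whatever the kernel. Several densities must share one velocity field, and the forces they exert can cancel. Incorrect critical points then do occur (Section~\ref{sec:examples}). Thus the densities that are added to obtain uniqueness create the following question.

\begin{enumerate}
\item[(Q1)] \emph{Is there a kernel for which \eqref{eq:loss} never has a spurious local minimizer?}
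\end{enumerate}

For $d\ge2$ the Coulomb kernel, whose MMD is the $\dot H^{-1}$ norm, has this property (Theorem~\ref{thm:coulomb}). No genericity is needed, and $m$ is arbitrary. The proof has three steps. Write $\mu=g_\#\rho$ and $\nu=f_\#\rho$ as $\R^m$-valued functions. First, rapidly oscillating shears show that, at a local minimizer, the Coulomb potentials $\phi_j$ of the residuals satisfy $\sum_j\mu_j\nabla^2\phi_j\ge0$ almost everywhere. Second, the trace of this inequality is $\mu\cdot(\nu-\mu)\ge0$, so $|\nu|\ge|\mu|$. Third, $\int|\nu|=\int|\mu|$, because $f$ and $g$ are invertible. These facts force $\mu=\nu$.

In practice, the data are noisy and optimality holds only approximately, so we also ask:

\begin{enumerate}
\item[(Q2)] \emph{Must an approximate local minimizer be close to $f$?}
\end{enumerate}

Theorem~\ref{thm:quant} shows that it must. Suppose that $\rho\in\boldsymbol D$, that the targets have $L^1$ error at most $\sigma$, and that the Hessian of the Coulomb loss at $g$ is at least $-\varepsilon$. Then $g^{-1}\circ f$ is within $C\sqrt{\varepsilon+\sigma}$ of the identity in $L^2$. The constant does not depend on $f$ or $g$.

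Finally, many kernels are easier to work with than the Coulomb kernel.

\begin{enumerate}
\item[(Q3)] \emph{Does any other kernel have the same property?}
\end{enumerate}

On the torus we show that no other translation-invariant kernel, smooth off the diagonal, has it (Theorem~\ref{thm:torus}). The counterexamples come from a construction that works on any manifold with a fixed-point-free involution (Theorem~\ref{thm:traps}). For the energy and Gaussian kernels they form an open set in the topology used in \cite{BGY}, so restricting to generic data does not remove them (Corollary~\ref{cor:kernels}).

The closest earlier results concern a single measure. The Coulomb kernel was proposed for generative modeling in \cite{unterthiner}. Boufad\`ene and Vialard \cite{BV} proved that the Coulomb discrepancy to one target has no spurious local minima in Wasserstein space. Convergence of the associated gradient flows is studied there and, for Sobolev and energy kernels, in \cite{CCCF,RSW}. Poor local minima of the Gaussian MMD have been observed numerically in diffeomorphic registration \cite{delara}. The arguments for one measure move that measure freely, for instance by the heat flow, whereas the tuples $g_\#\rho$ satisfy infinitely many constraints. To our knowledge, (Q1)--(Q3) have not been studied for $m\ge2$.

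Several ingredients are classical. Taking the trace of the Hessian of a Coulomb potential is the idea of Earnshaw's theorem \cite{earnshaw}, whose relevance to MMD is noted in \cite[Remark~1.5]{CCCF}. Oscillating test fields are the usual route to Legendre--Hadamard conditions \cite{morrey}. The invariance of $\int|g_\#\rho|$ belongs to Blackwell's comparison of experiments \cite{blackwell}, and it rests on the same common Jacobian factor that is canceled in \cite{BGY}.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:results} states the main results, and Section~\ref{sec:appl} applies them to snapshot data and flow-based models. The proofs are collected in Section~\ref{sec:proofs}. Section~\ref{sec:examples} gives explicit examples, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $M$ and $N$ are smooth, compact, connected Riemannian $d$-manifolds without boundary, and $\T^d=\R^d/\Z^d$. Integrals are taken with respect to Riemannian volume. We write $a\cdot b$ and $|a|$ for the Euclidean product and norm on $\R^m$, and $a^\circ=a/|a|$. Operators act on $\R^m$-valued functions componentwise.

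\subsection{Densities and Pushforwards}

As in \cite{BGY}, $D^1_+(M,\R^m)$ is the set of $m$-tuples of positive $C^1$ probability densities, with the $C^1$ topology. For $g\in\Diff^1(M,N)$ and a continuous function $\eta$, we have $g_\#\eta=(\eta\circ g^{-1})\,|\det dg^{-1}|$. The Jacobian is the same for all components of $\rho$, so
\begin{equation}\label{eq:conserve}
|g_\#\rho|=g_\#|\rho|,\qquad (g_\#\rho)^\circ=\rho^\circ\circ g^{-1},\qquad \int_N|g_\#\rho|=\int_M|\rho|\le m .
\end{equation}
Let $\boldsymbol D$ be the open set of $\rho\in D^1_+(M,\R^m)$ for which $(\rho_1/\rho_m,\dots,\rho_{m-1}/\rho_m)$ is an embedding, or equivalently for which $\rho^\circ$ is an embedding. For such $\rho$, \eqref{eq:conserve} shows that $f_\#\rho=g_\#\rho$ implies $f=g$. By \cite[Theorem~3.1 and Lemma~5.8]{BGY}, $\boldsymbol D$ is dense when $m>2d+1$.

\subsection{Kernels and Potentials}

\begin{definition}[Admissible kernel]
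Let $k$ be a symmetric function on $N\times N$, smooth off the diagonal, with $\sup_y\int|k(y,z)|\,dz<\infty$. Put $K\eta(y)=\int k(y,z)\eta(z)\,dz$. We call $k$ \emph{admissible} if $K$ maps smooth functions to smooth functions and $\|\eta\|_k^2:=\int\eta\,K\eta>0$ for every nonzero continuous $\eta$ with integral zero.
\end{definition}

The \emph{Coulomb kernel} is the Green function of $N$, so that $K=(-\Delta)^{-1}$ on functions with integral zero. Its norm is $\|\eta\|_{-1}=\sup\{\int\eta u:\|\nabla u\|_{L^2}\le1\}$. This norm extends to distributions and satisfies $\|\Div X\|_{-1}\le\|X\|_{L^2}$.

Given $g$ and continuous target probability densities $\nu$, we always write
\[
\mu=g_\#\rho,\qquad \phi=K(\mu-\nu).
\]
Expanding the squares in \eqref{eq:loss} gives, for every diffeomorphism $\tilde g$,
\begin{equation}\label{eq:expand}
\J(\tilde g)-\J(g)=\int_M\rho(x)\cdot\big[\phi(\tilde g(x))-\phi(g(x))\big]\,dx+\frac12\sum_j\|\tilde g_\#\rho_j-\mu_j\|_k^2 .
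\end{equation}
One may thus think of $x$ as a particle that is placed at $g(x)$ and feels the potential $\rho(x)\cdot\phi$.

\subsection{Local Minimizers}

Local minimizers of $\J$ are taken in the $C^1$ topology. We call $g$ a \emph{strict uniform local minimizer} if $\J(\tilde g)>\J(g)$ for all diffeomorphisms $\tilde g\ne g$ that are sufficiently close to $g$ in the uniform distance. This is a stronger property, and all of our counterexamples have it.

For a $C^1$ vector field $v$ on $N$, let $\psi_t(y)=\exp_y(tv(y))$, which is a diffeomorphism for small $t$. For the Coulomb kernel, Lemma~\ref{lem:second} shows that the second variation of $\J$ along $\psi_t\circ g$ is
\begin{equation}\label{eq:hess}
\mathcal H_g(v):=\sum_j\|\Div(\mu_jv)\|_{-1}^2+\sum_j\int_N\mu_j\,\nabla^2\phi_j(v,v).
\end{equation}
This is well defined, since $\Delta\phi=\nu-\mu$ is continuous and hence $\phi\in H^2$.

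\section{Main Results}\label{sec:results}

\paragraph{Recovery with the Coulomb Kernel.} Our first result answers (Q1).

\begin{theorem}\label{thm:coulomb}
Let $d\ge2$, let $k$ be the Coulomb kernel, and let $\rho\in D^1_+(M,\R^m)$ and $f\in\Diff^1(M,N)$ be arbitrary. If $g\in\Diff^1(M,N)$ and $\J(g)>0$, then $\mathcal H_g(v)<0$ for some smooth vector field $v$. Hence $\J$ has no spurious local minimizer. If $\rho\in\boldsymbol D$, then $f$ is its only local minimizer.
\end{theorem}

To answer (Q2), we measure the error of $g$ by
\[
\mathcal E(f,g):=\frac12\int_M|\rho(x)|\,\big|\rho^\circ(g^{-1}(f(x)))-\rho^\circ(x)\big|^2\,dx .
\]

\begin{theorem}\label{thm:quant}
In the setting of Theorem~\ref{thm:coulomb}, define $\J$ using any continuous probability densities $\nu$ with $\int|\nu-f_\#\rho|\le\sigma$. Suppose that $\varepsilon\ge0$ and that $g\in\Diff^1(M,N)$ satisfies
\begin{equation}\label{eq:almost}
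\mathcal H_g(v)\ge-\varepsilon\int_N|\mu|\,|v|^2\qquad\text{for all smooth }v.
\end{equation}
Then, with $\kappa=d\operatorname{vol}(N)\,\varepsilon+\sigma$,
\[
\mathcal E(f,g)\le\kappa,\qquad \int_N|g_\#\rho-f_\#\rho|\le\sqrt{2m\kappa}+2\kappa .
\]
If $\rho\in\boldsymbol D$, then $\int_M\dist(g^{-1}(f(x)),x)^2\,dx\le C\kappa$, where $C$ depends only on $M$ and $\rho$.
\end{theorem}

We do not assume that the gradient of $\J$ at $g$ is small, nor that the derivatives of $f$ and $g$ obey any bound.

\paragraph{Spurious Minimizers for Other Kernels.} A \emph{probe} at a pair of distinct points $y,y'\in N$ is a nonzero functional
\[
Tu=\langle A,\nabla^2u(y)\rangle+\langle b,\nabla u(y)\rangle+\langle A',\nabla^2u(y')\rangle+\langle b',\nabla u(y')\rangle ,
\]
where $A,A'$ are symmetric tensors and $b,b'$ are tangent vectors. It is \emph{positive} if $A,A'\ge0$; both may vanish. Its potential is the smooth function $u_T(z)=T(k(\cdot,z))$ on $N\setminus\{y,y'\}$.

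\begin{assumption}\label{ass}
There is a smooth involution $h_0$ of $N$ without fixed points such that $u_T$ is nonconstant for every $y\in N$ and every positive probe $T$ at $(y,h_0(y))$.
\end{assumption}

The Coulomb kernel violates this assumption, because the probe $Tu=\Delta u(y)$ has constant potential. In the absence of such a relation, spurious minimizers always appear.

\begin{theorem}\label{thm:traps}
Let $d\ge2$ and let $k$ be an admissible kernel satisfying Assumption~\ref{ass}. There is an $m_0$ such that the following hold for every $m\ge m_0$ and every $f\in\Diff^2(M,N)$.
\begin{enumerate}
\item[(i)] For some $\rho\in\boldsymbol D$, the loss $\J$ has a strict uniform local minimizer $g$, isotopic to $h_0\circ f$, with $g(x)\ne f(x)$ for all $x\in M$.
\item[(ii)] If $K:C^0(N)\to C^2(N)$ is compact, then such a minimizer exists for all data in a neighborhood of $(\rho,f)$ in $D^1_+(M,\R^m)\times\Diff^1(M,N)$.
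\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:kernels}
Let $d\ge2$, and let $N\subset\R^p$ be isometrically embedded and have a smooth fixed-point-free involution $h_0$. Then Theorem~\ref{thm:traps}(i) holds with $m_0=d^2+6d+3$ for
\begin{enumerate}
\item[(a)] the Gaussian kernels $e^{-\gamma|y-z|^2}$, $\gamma>0$;
\item[(b)] the energy kernels $-|y-z|^\beta$, $0<\beta<2$;
\item[(c)] the Sobolev kernels $K=(-\Delta)^{-s}$, $s>0$, $s\ne1$;
\item[(d)] the Mat\'ern kernels $K=(1-\Delta)^{-s}$, $s>0$.
\end{enumerate}
The conclusion of Theorem~\ref{thm:traps}(ii) holds in cases (a) and (b), and in cases (c) and (d) when $s>1$.
\end{corollary}

On tori and odd-dimensional spheres, $h_0$ can be chosen isotopic to the identity, so the spurious minimizer lies in the same component of $\Diff^1$ as $f$. Note also that case (d) with $s=1$ gives a norm equivalent to the Coulomb norm.

\paragraph{Classification on the Torus.} The two sets of results combine to answer (Q3).

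\begin{theorem}\label{thm:torus}
Let $M=N=\T^d$ with $d\ge2$, and let $k(y-z)$ be an admissible translation-invariant kernel. The following are equivalent.
\begin{enumerate}
\item[(i)] For all $m$, $\rho$ and $f$, the loss $\J$ has no spurious local minimizer.
\item[(ii)] For $f=\mathrm{id}$, all $m$ and all $\rho\in\boldsymbol D$, no strict uniform local minimizer other than $f$ is isotopic to $f$.
\item[(iii)] There is a positive definite quadratic form $B$ with $\hat k(\xi)=1/B(\xi)$ for all $\xi\in\Z^d\setminus\{0\}$.
\end{enumerate}
\end{theorem}

Condition (iii) says that, up to additive and multiplicative constants, $k$ is the Coulomb kernel of a flat metric.

\section{Application to Learning from Distributions}\label{sec:appl}

In this section, $d\ge2$ and $k$ is the Coulomb kernel.

\subsection{Dynamics from Density Snapshots}

Theorem~\ref{thm:coulomb} places no condition on the densities, so they may be generated by the unknown map itself.

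\begin{corollary}\label{cor:snap}
Let $f\in\Diff^2(M,M)$, let $\rho_1$ be a positive $C^1$ density, and put $\rho_{j+1}=f_\#\rho_j$. Every local minimizer of $g\mapsto\sum_{j=1}^m\|g_\#\rho_j-\rho_{j+1}\|_{-1}^2$ on $\Diff^1(M,M)$ reproduces all the snapshots. If $m>2d+1$ and $(\rho_1,f)$ satisfies the Takens condition \cite[Assumption~3.2]{BGY}, then $f$ is the only local minimizer.
\end{corollary}

\subsection{Flow-Based Models}

Let $M=N$. A continuous normalizing flow represents $g$ as the time-one map $g^w$ of a time-dependent vector field $w$. This parametrization creates no spurious minimizers.

\begin{corollary}\label{cor:flow}
On the space of smooth vector fields depending smoothly on time in $[0,1]$, with the $C^\infty$ topology, every local minimizer of $w\mapsto\J(g^w)$ has zero loss.
\end{corollary}

A numerical model has finite resolution, so it is useful to know which perturbations Theorem~\ref{thm:coulomb} requires. On the torus, $2d$ shears suffice, and they are built from the current map alone.

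\begin{proposition}\label{prop:shear}
Let $N=\T^d$, $g\in\Diff^2(M,N)$, $\nu=f_\#\rho$ and $n\in\mathbb N$. With indices taken modulo $d$, put
\[
v_i=|\mu|^{-1/2}\cos(2\pi ny_{i+1})\,e_i,\qquad v_i'=|\mu|^{-1/2}\sin(2\pi ny_{i+1})\,e_i,\qquad q=|\mu|^{-1/2}\mu .
\]
Then
\[
\sum_{i=1}^d\big(\mathcal H_g(v_i)+\mathcal H_g(v_i')\big)\le-\mathcal E(f,g)+\frac{d\,\|\nabla q\|_{L^2}^2}{(2\pi n)^2}.
\]
\end{proposition}

In particular, one of these fields is a direction of negative curvature as soon as $(2\pi n)^2\mathcal E(f,g)>d\,\|\nabla q\|_{L^2}^2$.

\section{Proof of Results}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:results}: The Coulomb Kernel}

We first justify \eqref{eq:hess}. Some care is needed because $\mu$ is only continuous.

\begin{lemma}\label{lem:second}
For every $C^1$ vector field $v$,
\[
\J(\psi_t\circ g)=\J(g)+t\sum_j\int\mu_j\langle\nabla\phi_j,v\rangle+\frac{t^2}2\mathcal H_g(v)+o(t^2).
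\]
\end{lemma}

\begin{proof}
We treat the two terms of \eqref{eq:expand} in turn. The first is $\sum_j\int\mu_j(\phi_j\circ\psi_t-\phi_j)$. For smooth $u$, Taylor's formula along the geodesics $t\mapsto\psi_t(y)$ gives
\[
L_t(u):=\frac1{t^2}\int\mu_j\big(u\circ\psi_t-u-t\langle\nabla u,v\rangle\big)=\int_0^1(1-s)\int\mu_j\,\nabla^2u(\dot\psi_{st},\dot\psi_{st})\,dy\,ds ,
\]
where the Hessian is evaluated at $\psi_{st}(y)$. Since $\psi_t\to\mathrm{id}$ in $C^1$, we have $|L_t(u)|\le C\|u\|_{H^2}$ uniformly for small $t$. Also $L_t(u)\to\frac12\int\mu_j\nabla^2u(v,v)$. By density, this limit holds for all $u\in H^2$, and in particular for $\phi_j$.

For the second term, testing against smooth functions shows that
\[
(\psi_t)_\#\mu_j-\mu_j=-t\Div X_t,\qquad X_t=\frac1t\int_0^t\big((\psi_s)_\#\mu_j\big)\,\dot\psi_s\circ\psi_s^{-1}\,ds .
\]
As $X_t\to\mu_jv$ uniformly, the squared norm of the left side is $t^2\|\Div(\mu_jv)\|_{-1}^2+o(t^2)$.
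\end{proof}

The first term of \eqref{eq:hess} is nonnegative and nonlocal. The next lemma removes it, and it is the only step in the proof of Theorems~\ref{thm:coulomb} and~\ref{thm:quant} that uses $d\ge2$.

\begin{lemma}\label{lem:local}
If $d\ge2$ and \eqref{eq:almost} holds, then $\mu\cdot(\nu-\mu)\ge-d\varepsilon|\mu|$ on $N$.
\end{lemma}

\begin{proof}
The tensor $S=\sum_j\mu_j\nabla^2\phi_j+\varepsilon|\mu|\langle\cdot,\cdot\rangle$ is in $L^2$, and \eqref{eq:almost} reads
\begin{equation}\label{eq:S}
\sum_j\|\Div(\mu_jv)\|_{-1}^2+\int S(v,v)\ge0 .
\end{equation}
In a coordinate chart, fix a constant vector $e$ and a smooth cutoff $\chi$. Choose a covector $\xi\ne0$ with $\xi(e)=0$, and put $v_n=\chi\cos(n\,\xi\cdot y)\,e$. For every smooth $u$,
\[
\Div(uv_n)=\cos(n\,\xi\cdot y)\,\Div(u\chi e).
\]
This tends weakly to zero in $L^2$. Since $(-\Delta)^{-1}$ is compact on $L^2$, it tends to zero in $\|\cdot\|_{-1}$. Moreover, $\|\Div((\mu_j-u)v_n)\|_{-1}\le C\|\mu_j-u\|_{L^2}$ uniformly in $n$. Hence $\|\Div(\mu_jv_n)\|_{-1}\to0$ for every $j$.

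By the Riemann--Lebesgue lemma, \eqref{eq:S} now gives $\frac12\int\chi^2S(e,e)\ge0$. Varying $\chi$, and letting $e$ run over a countable dense set, we find that $S\ge0$ almost everywhere. The trace of $S$ is the continuous function $\mu\cdot(\nu-\mu)+d\varepsilon|\mu|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Put $\nu_*=f_\#\rho$ and $r=d\varepsilon+|\nu-\nu_*|$, so that $r\ge0$ and $\int r\le\kappa$. Dividing the inequality of Lemma~\ref{lem:local} by $|\mu|$ gives $|\mu|\le\mu^\circ\cdot\nu_*+r$. Therefore
\begin{equation}\label{eq:key}
0\le\frac12|\nu_*|\,|\mu^\circ-\nu_*^\circ|^2=|\nu_*|-\mu^\circ\cdot\nu_*\le|\nu_*|-|\mu|+r .
\end{equation}
By \eqref{eq:conserve} and the substitution $y=f(x)$,
\begin{equation}\label{eq:E}
\int|\nu_*|=\int|\mu|,\qquad \frac12\int|\nu_*|\,|\mu^\circ-\nu_*^\circ|^2=\mathcal E(f,g).
\end{equation}
Integrating \eqref{eq:key} thus gives $\mathcal E(f,g)\le\kappa$.

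Next, $|\mu|-|\nu_*|$ has integral zero and is at most $r$, so its $L^1$ norm is at most $2\kappa$. Write
\[
\mu-\nu_*=(|\mu|-|\nu_*|)\,\mu^\circ+|\nu_*|\,(\mu^\circ-\nu_*^\circ).
\]
By the Cauchy--Schwarz inequality, the last term has $L^1$ norm at most $\sqrt{2m\kappa}$. This proves the second bound.

If $\rho\in\boldsymbol D$, then $\rho^\circ$ is a $C^1$ embedding of a compact manifold. Hence $|\rho^\circ(x')-\rho^\circ(x)|\ge c\dist(x',x)$ for some $c>0$, and the last claim follows from the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coulomb}]
If $\mathcal H_g(v)\ge0$ for all smooth $v$, then Theorem~\ref{thm:quant} with $\kappa=0$ gives $\J(g)=0$. If $\mathcal H_g(v)<0$, then Lemma~\ref{lem:second} gives $\J(\psi_t\circ g)+\J(\psi_{-t}\circ g)<2\J(g)$ for small $t\ne0$, so $g$ is not a local minimizer. Finally, for $\rho\in\boldsymbol D$ the loss vanishes only at $f$.
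\end{proof}

\subsection{Proofs for Section~\ref{sec:results}: Other Kernels}

Call $g\in\Diff^1(M,N)$ a \emph{trap} if $\phi\in C^2$ and, for every $x\in M$, the function $\rho(x)\cdot\phi$ has zero gradient and positive definite Hessian at $g(x)$.

\begin{lemma}\label{lem:trap}
Every trap is a strict uniform local minimizer.
\end{lemma}

\begin{proof}
By compactness, there are $c,r>0$ such that $\rho(x)\cdot[\phi(z)-\phi(g(x))]\ge c\dist(z,g(x))^2$ whenever $\dist(z,g(x))\le r$. Insert this in \eqref{eq:expand}, whose last term is nonnegative.
\end{proof}

We will find traps of the form $g=h\circ f$, where $h$ is an involution. In that case $\nu=h_\#\mu$, so the $h$-invariant parts of the densities do not contribute to the potentials. They do determine how each particle weights those potentials, and we use this freedom to place every particle at a minimum. The first step is to choose $h$.

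\begin{lemma}\label{lem:h}
Let $d\ge2$ and suppose that Assumption~\ref{ass} holds. There is a smooth fixed-point-free involution $h$, isotopic to $h_0$, such that $u_T\circ h\not\equiv u_T$ for every $y$ and every positive probe $T$ at $(y,h(y))$. If Assumption~\ref{ass} holds for all probes, positive or not, then so does the conclusion.
\end{lemma}

\begin{proof}
Let $X$ be the space of triples $(y,y',T)$, where $T$ is a probe of the relevant class at $(y,y')$ whose coefficients have norm one. The projection of $X$ to the space of pairs of distinct points is proper. Hence the subset $X_0$ on which $y'=h_0(y)$ is compact.

Fix a point of $X_0$. Since $N\setminus\{y,y'\}$ is connected, it contains a point $z$ with $du_T(z)\ne0$. It also contains $h_0(z)$. For some $c>0$, we have
\begin{equation}\label{eq:grad}
|du_T(z)|>c\,|du_T(h_0(z))| .
\end{equation}
These properties persist under small changes of $(y,y',T)$ and of $z$. By compactness, there are open sets $U_1,\dots,U_l\subset X$ covering $X_0$, points $z_1,\dots,z_l$, and one constant $c>0$, such that \eqref{eq:grad} holds on $U_i$ with $z=z_i$. Since each $z_i$ may be chosen in an open set, we can make the $2l$ points $z_i,h_0(z_i)$ distinct.

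Take small disjoint balls about the $z_i$ that contain none of the points $h_0(z_j)$. Let $\Theta$ be a diffeomorphism, isotopic to the identity and supported in these balls, with $\Theta(z_i)=z_i$ and $d\Theta_{z_i}=\tau I$, where $0<\tau\le c/\sup\|dh_0\|$. A radial contraction in each ball has these properties. Set $h=\Theta^{-1}\circ h_0\circ\Theta$. Then $h(z_i)=h_0(z_i)$ and $\|dh_{z_i}\|\le c$.

If the balls are small enough, $h$ is uniformly close to $h_0$. Every $(y,h(y),T)\in X$ then lies in some $U_i$. If $u_T\circ h\equiv u_T$, the chain rule at $z_i$ contradicts \eqref{eq:grad}.
\end{proof}

Fix this $h$. We call a function $c$ \emph{even} if $c\circ h=c$, and a signed density $\eta$ \emph{odd} if $h_\#\eta=-\eta$. Odd densities have integral zero.

\begin{lemma}\label{lem:potentials}
There are smooth odd densities $\eta_1,\dots,\eta_n$ whose potentials $\varphi_a=K\eta_a$ have the following properties.
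\begin{enumerate}
\item[(i)] For some smooth positive even functions $c_a$, we have $\sum_ac_a\nabla\varphi_a=0$ and $\sum_ac_a\nabla^2\varphi_a>0$ on $N$.
\item[(ii)] There is a linear map $R$ from smooth vector fields to smooth even $\R^n$-valued functions such that $\sum_a(RX)_a\nabla\varphi_a=X$.
\end{enumerate}
If Assumption~\ref{ass} holds for all probes, we may take $n\le d^2+4d+1$.
\end{lemma}

\begin{proof}
Let $E=\{K\eta:\eta\text{ smooth and odd}\}$. For $y\in N$, let $J_yu$ consist of the gradients and Hessians of $u$ at $y$ and $h(y)$. It belongs to a vector space $V_y$ of dimension $d^2+3d$, and the probes at $(y,h(y))$ are the nonzero elements of $V_y^*$. Let $C_y\subset V_y$ be the convex set on which both gradients vanish and both Hessians are positive definite.

No positive probe $T$ at $(y,h(y))$ annihilates $E$. Indeed, for smooth $\zeta$ supported away from $y$ and $h(y)$, the density $\zeta-h_\#\zeta$ is odd and
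\[
T\big(K(\zeta-h_\#\zeta)\big)=\int(u_T-u_T\circ h)\,\zeta .
\]
By Lemma~\ref{lem:h}, this is nonzero for some $\zeta$.

There are two consequences. Taking $A=A'=0$, we see that $u\mapsto(\nabla u(y),\nabla u(h(y)))$ is surjective on $E$. Also, $J_y(E)$ meets $C_y$. Otherwise, a nonzero functional separating these two convex sets would vanish on $J_y(E)$ and be nonnegative on $C_y$, so it would be a positive probe annihilating $E$.

A finite-dimensional subspace of $E$ that has both properties at $y$ also has them near $y$. To see this, use surjectivity to cancel the small gradients of the given function, by a correction that depends smoothly on the point. By compactness, the span of finitely many $\varphi_a=K\eta_a$ has both properties at every point. After appending one more density, we may assume that $\sum_a\eta_a=0$.

The condition $\sum_ac_aJ_y\varphi_a\in C_y$ is convex in $c\in\R^n$ and has smooth local solutions $c(y)$. A partition of unity gives a global solution. The conditions at $y$ and $h(y)$ coincide, so $(c+c\circ h)/2$ is an even solution. Since $\sum_a\varphi_a=0$, we can add a large constant to every $c_a$. This proves (i). For (ii), let $RX(y)$ be the vector $\alpha\in\R^n$ of least norm such that $\sum_a\alpha_a\nabla\varphi_a$ agrees with $X$ at both $y$ and $h(y)$.

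Finally, suppose that the assumption holds for all probes. Then $J_y(E)=V_y$, and we can choose $\varphi_1,\dots,\varphi_n$ such that the $J_y\varphi_a$ span $V_y$ for every $y$. The smooth map $T\mapsto(T\varphi_a)_a$, from the total space of $V^*$ to $\R^n$, is then injective on each fiber. This total space has dimension $d^2+4d$. If $n$ is larger, the map misses some vector $w\ne0$. Composing with a linear map $\R^n\to\R^{n-1}$ with kernel $\R w$ gives $n-1$ elements of $E$ that still span every $V_y$. We can therefore reach $n\le d^2+4d$ before appending the last density.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:traps}(i)]
Put $m_0=n+2d+2$ and $\ell=m-n-1\ge2d+1$. Let $\omega$ be the probability density proportional to $1+h_\#1$, so that $h_\#\omega=\omega$. By Whitney's theorem, there is a smooth embedding $\iota:N\to\R^\ell$, and we translate it so that $\int\omega\iota=0$. Put $\chi_i=K(\omega(\iota_i-\iota_i\circ h))$. For $\lambda\in\R$ and $t\in\R^n$, define
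\[
X^{\lambda,t}=\sum_{a=1}^n\frac{t_a^2\eta_a}{2\omega}\nabla\varphi_a+\sum_{i=1}^\ell(1+\lambda^2\iota_i)\nabla\chi_i,\qquad c^{\lambda,t}=c-\lambda RX^{\lambda,t}.
\]
The system $t=\int\omega\,c^{\lambda,t}$ is polynomial in $(\lambda,t)$, and at $\lambda=0$ it reads $t=\int\omega c$. By the implicit function theorem, it has a solution $t(\lambda)\to\int\omega c$ as $\lambda\to0$, with positive entries. For this $t$ and small $\lambda>0$, set
\[
\mu_a=\frac{\omega\,c_a^{\lambda,t}}{t_a}+\frac{\lambda t_a}2\eta_a\quad(a\le n),\qquad
\mu_{n+i}=\omega(1+\lambda^2\iota_i)\quad(i\le\ell),\qquad \mu_m=\omega .
\]
These are smooth positive probability densities. Their ratios to $\mu_m$ include the components of $1+\lambda^2\iota$, and so they define an embedding.

Let $g=h\circ f$ and $\rho=(g^{-1})_\#\mu$. Then $\rho\in\boldsymbol D$, $g_\#\rho=\mu$ and $\nu=f_\#\rho=h_\#\mu$. The potentials $\phi=K(\mu-h_\#\mu)$ are
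\[
\phi_a=\lambda t_a\varphi_a,\qquad \phi_{n+i}=\lambda^2\chi_i,\qquad\phi_m=0 .
\]
Using Lemma~\ref{lem:potentials}, we obtain
\begin{align*}
\sum_j\mu_j\nabla\phi_j&=\lambda\omega\Big(\sum_ac_a^{\lambda,t}\nabla\varphi_a+\lambda X^{\lambda,t}\Big)=0,\\
\sum_j\mu_j\nabla^2\phi_j&=\lambda\omega\Big(\sum_ac_a\nabla^2\varphi_a+O(\lambda)\Big)>0
\end{align*}
for small $\lambda>0$. Since $\rho(x)$ is a positive multiple of $\mu(g(x))$, the map $g$ is a trap, and Lemma~\ref{lem:trap} applies. The remaining claims hold because $h$ is isotopic to $h_0$ and has no fixed point.
\end{proof}

For part (ii), we take the potential as the unknown and use the Leray--Schauder argument \cite[Chapter~11]{GT}.

\begin{proof}[Proof of Theorem~\ref{thm:traps}(ii)]
Denote the objects just constructed by $\rho^0,f^0,g^0,\phi^0$. Choose $r>0$ so small that, for every $x$, the closed ball $B_x$ of radius $r$ about $g^0(x)$ is geodesically convex and $\rho^0(x)\cdot\phi^0$ has positive definite Hessian on it.

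For $(\rho,\phi)$ near $(\rho^0,\phi^0)$ in $C^1\times C^2$, the function $\rho(x)\cdot\phi$ has a unique minimizer $G_{\rho,\phi}(x)$ on $B_x$, which is interior and nondegenerate. Apply the implicit function theorem to the $C^1$ equation $\sum_j\rho_j(x)\,d\phi_j(y)=0$. It shows that $G_{\rho,\phi}$ is $C^1$, with differential $-(\sum_j\rho_j\nabla^2\phi_j)^{-1}\sum_j\nabla\phi_j\otimes d\rho_j$. Hence $G_{\rho,\phi}$ depends continuously on $(\rho,\phi)$ in the $C^1$ topology.

Choose a closed ball $\mathcal B\subset C^2(N,\R^m)$ about $\phi^0$ and a neighborhood $\mathcal U$ of $(\rho^0,f^0)$. If they are small, then on $\mathcal U\times\mathcal B$ we have $\rho\in\boldsymbol D$, the map $G_{\rho,\phi}$ is a diffeomorphism isotopic to $h_0\circ f$ and nowhere equal to $f$, and the densities $(G_{\rho,\phi})_\#\rho$ and $f_\#\rho$ are uniformly bounded. Thus
\[
\Psi(\rho,f,\phi)=K\big((G_{\rho,\phi})_\#\rho-f_\#\rho\big)
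\]
is continuous, with relatively compact range in $C^2$. If $\phi=\Psi(\rho,f,\phi)$, then $G_{\rho,\phi}$ is a trap for $(\rho,f)$.

Suppose that there is no such $\phi\in\mathcal B$ along a sequence $(\rho^l,f^l)\to(\rho^0,f^0)$. Apply Schauder's fixed point theorem to $\Psi(\rho^l,f^l,\cdot)$ followed by the radial retraction onto $\mathcal B$. This gives $\phi^l\in\partial\mathcal B$ and $\tau_l\in(0,1)$ with
\[
\phi^l-\phi^0=\tau_l\big(\Psi(\rho^l,f^l,\phi^l)-\phi^0\big).
\]
By compactness, a subsequence converges to some $\phi\in\partial\mathcal B$ and $\tau\in[0,1]$ satisfying
\[
\phi-\phi^0=\tau K\zeta,\qquad \zeta=(G_{\rho^0,\phi})_\#\rho^0-g^0_\#\rho^0 .
\]
On $B_x$, the point $G_{\rho^0,\phi}(x)$ minimizes $\rho^0(x)\cdot\phi$, while $g^0(x)$ minimizes $\rho^0(x)\cdot\phi^0$. Integrating in $x$ gives $\int\phi\cdot\zeta\le0\le\int\phi^0\cdot\zeta$. Therefore $\tau\sum_j\|\zeta_j\|_k^2\le0$, so $\tau\zeta=0$ and $\phi=\phi^0$. This contradicts $\phi\in\partial\mathcal B$.
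\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernels}]
In cases (b)--(d), $K$ is a classical pseudodifferential operator whose principal symbol is a nonzero multiple of $|\xi|^{-2s}$, where we put $2s=d+\beta>2$ in case (b). For (c) and (d), this is Seeley's theorem \cite{seeley}. In case (b), the kernel has a local expansion in terms homogeneous in $y-z$ of degrees $\beta,\beta+1,\dots$, and such a kernel defines a classical operator whose principal symbol is the Fourier transform of the leading term \cite[Section~7.1]{HW}.

Positivity is clear in cases (c) and (d), and is classical in cases (a) and (b) \cite{gretton,szekely}. Thus all these kernels are admissible. When $s>1$, the operator $K$ maps $L^q$ into the Bessel potential space $H^{2s,q}$, which embeds compactly in $C^2$ for large $q$. In case (a), compactness follows from smoothness of the kernel.

It remains to show that no probe $T$, positive or not, has constant potential. Lemma~\ref{lem:potentials} then gives $m_0=n+2d+2\le d^2+6d+3$. Suppose that $u_T\equiv c_0$.

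In case (a), $u_T$ extends smoothly to $N$, so $T(u_T)=0$. However, $T(u_T)$ is a positive multiple of $\int_{\R^p}|T(e^{\mathrm i\xi\cdot})|^2e^{-|\xi|^2/(4\gamma)}\,d\xi$. This is positive, since $T$ defines a nonzero compactly supported distribution on $\R^p$.

In the other cases, the distribution $KT-c_0$ is supported in $\{y,y'\}$. Consider one of the two points at which $T$ has a nonzero part. Let $P$ be the leading symbol of that part, a homogeneous polynomial of degree $r\in\{1,2\}$. In normal coordinates at this point, multiply $KT-c_0$ by a cutoff and take the Fourier transform. The result is a polynomial, because its source is supported at the origin. By the symbol calculus, it also equals
\[
c\,P(\xi)|\xi|^{-2s}+O(|\xi|^{r-2s-1}),\qquad c\ne0 .
\]
Hence $P(\xi)|\xi|^{-2s}$ is a nonzero homogeneous polynomial of degree $r-2s$. It has the same parity as $P$, so $2s$ is an even integer with $0<2s\le r$. This forces $s=1$ and $r=2$, which excludes everything but case (d) with $s=1$.

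In that case the polynomial has degree zero, so $KT=c_0+a\delta_y+a'\delta_{y'}$. Then $T=c_0+(1-\Delta)(a\delta_y+a'\delta_{y'})$. The support of $T$ gives $c_0=0$, and the absence of zeroth-order terms in $T$ gives $a=a'=0$. Thus $T=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
If (iii) holds, then $\J$ is a constant multiple of the Coulomb loss of a flat metric, and Theorem~\ref{thm:coulomb} gives (i). Clearly (i) implies (ii).

Assume (ii). By admissibility, $\hat k$ is real, even, positive on $\Z^d\setminus\{0\}$, and tends to zero at infinity. Fix a nonzero $w\in\{0,\frac12\}^d$. Translation by $w$ is a fixed-point-free involution isotopic to the identity, so by Theorem~\ref{thm:traps} it violates Assumption~\ref{ass}. After a translation, there is a positive probe $T$ at $(0,w)$ for which $KT$ is a constant plus a distribution supported in $\{0,w\}$.

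Let $\Lambda_w^\pm=\{\xi\in\Z^d:e^{2\pi\mathrm i\xi\cdot w}=\pm1\}$. Each is a nonempty union of cosets of $2\Z^d$, and is symmetric under $\xi\mapsto-\xi$. Testing $KT$ against $e^{2\pi\mathrm i\xi\cdot y}$ shows that
\begin{equation}\label{eq:fourier}
\hat k(\xi)\Big(-4\pi^2(A\pm A')(\xi,\xi)+2\pi\mathrm i\,(b\pm b')\cdot\xi\Big)
\end{equation}
agrees with a polynomial on $\Lambda_w^\pm\setminus\{0\}$. Note that a polynomial which is $o(|\xi|^r)$ on a coset of $2\Z^d$ has degree less than $r$.

The imaginary part of \eqref{eq:fourier} is $o(|\xi|)$ and odd, so it vanishes. Hence $b=b'=0$. Since $T$ is nonzero and positive, it follows that $A+A'\ne0$. The real part on $\Lambda_w^+\setminus\{0\}$ is $o(|\xi|^2)$, even and not identically zero, so it is a nonzero constant. Therefore $\hat k=1/B_w$ on $\Lambda_w^+\setminus\{0\}$, where $B_w$ is a positive multiple of the quadratic form $A+A'$.

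Every $\Lambda_w^+$ contains $2\Z^d$, so $B=B_w$ does not depend on $w$. Since $d\ge2$, every linear functional on $(\Z/2\Z)^d$ has a nonzero kernel, and so the sets $\Lambda_w^+$ cover $\Z^d$. Finally, $B$ is positive definite. Otherwise, it would be bounded on the infinitely many lattice points within distance $\sqrt d$ of its kernel, contrary to $\hat k\to0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:appl}}

\begin{proof}[Proof of Corollary~\ref{cor:snap}]
The first claim is Theorem~\ref{thm:coulomb} for the tuple $(\rho_1,\dots,\rho_m)$. Under the further hypotheses, \cite[Theorem~3.3]{BGY} states that two diffeomorphisms with the same pushforwards of this tuple are equal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flow}]
Let $(F_s)_{s\in[0,1]}$ be the flow of $w$, and suppose that $\J(F_1)>0$. Choose a smooth $v$ with $\mathcal H_{F_1}(v)<0$. For small $t$, the path $s\mapsto\psi_{st}\circ F_s$ is the flow of a smooth field $w_t$, and $w_t\to w$ in $C^\infty$ as $t\to0$. Its time-one map is $\psi_t\circ F_1$. By Lemma~\ref{lem:second}, one of $w_t$ and $w_{-t}$ has smaller loss than $w$.
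\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shear}]
Summed over the $2d$ fields, the second term of \eqref{eq:hess} is
\[
\int\mu^\circ\cdot\Delta\phi=\int(\mu^\circ\cdot\nu-|\mu|)=-\mathcal E(f,g),
\]
by \eqref{eq:E} and the identity in \eqref{eq:key}. For the first term, write $\zeta=\xi+ne_{i+1}$. Parseval's identity gives
\[
\|\Div(\mu_jv_i)\|_{-1}^2+\|\Div(\mu_jv_i')\|_{-1}^2=\|e^{2\pi\mathrm iny_{i+1}}\partial_iq_j\|_{-1}^2=\sum_{\xi:\,\xi_i\ne0}\frac{\xi_i^2}{|\zeta|^2}\,|\hat q_j(\xi)|^2 .
\]
Since $n\xi_i=\xi_i\zeta_{i+1}-\xi_{i+1}\zeta_i$, we have $n|\xi_i|\le|\xi||\zeta|$. The last sum is therefore at most $(2\pi n)^{-2}\|\nabla q_j\|_{L^2}^2$. Now sum over $i$ and $j$.
\end{proof}

\section{Explicit Examples}\label{sec:examples}

The examples below mark the limits of Theorem~\ref{thm:coulomb}. In each of them, $k$ is the Coulomb kernel and $f=\mathrm{id}$ on $\T^d$. The span of the densities contains $1$, $\cos2\pi x_i$ and $\sin2\pi x_i$ for every $i$, so that $\rho\in\boldsymbol D$.

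\subsection{A Spurious Minimizer on the Circle}\label{subsec:circle}

\begin{proposition}
Let $p(x)=1+a\cos2\pi x+b\cos4\pi x$, where $0<a<b$ and $a+b<1$, and let $\rho_j(x)=p(x-j/5)$ for $1\le j\le5$. Then $g(x)=x+\frac12$ is a strict uniform local minimizer.
\end{proposition}

\begin{proof}
Summing over the five translates gives $\rho(x)\cdot\rho(y)=\Gamma(x-y)$, where
\[
\Gamma(t)=5+\tfrac52a^2\cos2\pi t+\tfrac52b^2\cos4\pi t .
\]
It follows that $\mu(y)\cdot\phi(z)$ is an even function of $z-y$, so $\mu\cdot\phi'=0$. Differentiating this identity gives $-\mu'\cdot\phi'=\mu\cdot\phi''=\Gamma(\frac12)-\Gamma(0)$.

For $\tilde g$ uniformly close to $g$, write $g\circ\tilde g^{-1}=\mathrm{id}+u$. Then $\tilde g_\#\rho-\mu=F'$, where $F(y)=\int_y^{y+u(y)}\mu=\mu u+\frac12\mu'u^2+O(|u|^3)$. By \eqref{eq:expand},
\begin{align*}
\J(\tilde g)-\J(g)&=-\int\phi'\cdot F+\frac12\int|F|^2-\frac12\Big|\int F\Big|^2\\
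&=\frac12\Gamma(\tfrac12)\int u^2-\frac12\iint\Gamma(y-z)u(y)u(z)\,dy\,dz+O\big(\|u\|_\infty\|u\|_{L^2}^2\big).
\end{align*}
The largest Fourier coefficient of $\Gamma$ is $5$. The right side is therefore at least $\big(\frac54(b^2-a^2)-C\|u\|_\infty\big)\|u\|_{L^2}^2$.
\end{proof}

Using these five densities in each coordinate of $\T^d$, the same computation shows that translation by $(\frac12,\dots,\frac12)$ is a critical point with positive loss in every dimension. For $d\ge2$, Theorem~\ref{thm:coulomb} shows that it has a direction of negative curvature. First-order information alone could not have proved that theorem.

\subsection{A Spurious Minimizer for a Randomized Model}

Now enlarge the model, so that it applies one of two diffeomorphisms $g_+,g_-$ with equal probability. The loss is \eqref{eq:loss} with $g_\#\rho$ replaced by $\mu=\frac12\big((g_+)_\#\rho+(g_-)_\#\rho\big)$.

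\begin{proposition}
Let $p(x)=1+a\cos2\pi x+2a\cos8\pi x$ with $0<a<\frac13$, and take the $9d$ densities $p(x_i-j/9)$ on $\T^d$, where $1\le i\le d$ and $1\le j\le9$. Then the pair $g_\pm(x)=x\pm(\frac15,\dots,\frac15)$ is a strict uniform local minimizer with positive loss.
\end{proposition}

\begin{proof}
Averaging the two translations multiplies both nonconstant modes of $p$ by $\theta=\cos(2\pi/5)\in(0,1)$. Hence $\mu-\nu=(\theta-1)(\rho-1)\ne0$. Solving for $\phi$ and summing over the translates, we find
\[
\rho(x)\cdot\phi(y)=\sum_{i=1}^dW(y_i-x_i),\qquad W(t)=-C\big(\cos2\pi t+\tfrac14\cos8\pi t\big),\qquad C=\frac{9a^2(1-\theta)}{8\pi^2}.
\]
We have $W'(\pm\frac15)=0$ and $W''(\pm\frac15)=20\pi^2C\theta>0$. Thus both points $g_\pm(x)$ are nondegenerate local minima of $\rho(x)\cdot\phi$. The proof of Lemma~\ref{lem:trap} applies, with the first term of \eqref{eq:expand} averaged over the two maps.
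\end{proof}

Enlarging the model has therefore created a spurious minimizer. The step of the proof of Theorem~\ref{thm:coulomb} that fails is the conservation law in \eqref{eq:conserve}.

\section{Conclusion}\label{sec:concl}

Every admissible kernel turns the finite data of \cite{BGY} into a loss with a unique global minimizer, but the local minimizers depend strongly on the kernel. In dimension at least two, the Coulomb loss has no other local minimizer among diffeomorphisms, and its Hessian bounds the recovery error. On the torus, no other admissible translation-invariant kernel has this property. For the energy and Gaussian kernels, the failure persists under perturbation of the data.

These results describe the population loss on the full space of diffeomorphisms. They do not show that gradient descent converges, since a descending sequence may leave every compact set of diffeomorphisms. Nor do they exclude local minima created by a finite-dimensional parametrization, or by a restriction to autonomous flows. It also remains open whether the involution in Theorem~\ref{thm:traps} can be dispensed with, how few densities a spurious minimizer requires, and what happens when the MMD is replaced by a Wasserstein distance.

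\end{document}
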